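# The Limits of Sound Answer Subsumption under Variant Tabling

Claude

*Autonomous unpublished manuscript*

## Abstract

Answer subsumption lets a tabled logic program store an aggregate of its answers in place of the answers themselves. Vandenbroucke, Piróg, Desouter and Schrijvers gave a fusion condition under which this is sound. Their proof concerns a single table, whereas variant tabling keeps one table per call.

This paper shows that their theorem does not extend to variant tabling, and determines what can replace it. We use an abstract engine, range-restricted definite programs with finitely many optimal answers, and lattices without infinite ascending chains. A three-clause program satisfies the fusion condition, yet a pair of queries gets a wrong answer under every schedule. Among conditions that depend only on the ground rules, up to renaming table entries, the weakest sound one says that optimal answers are derivable from optimal answers alone. Suppose a condition must also, like fusion, accept facts and be preserved by unions. Then, over one linear order and finitely many entries, it can accept only programs solvable in Dijkstra's best-first order, and we identify the weakest such condition. Soundness for all added facts is undecidable, even for function-free programs that satisfy fusion. Finally, calling every body atom twice makes fusion sufficient for all terminating evaluations.

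## 1 Introduction

Tabling records the answers to a call so that later calls can reuse them. When only the best answer matters, *answer subsumption* overwrites a recorded answer as soon as a better one arrives (Guo and Gupta 2008; Swift and Warren 2012). This saves space and often secures termination, but the overwritten answer may still have been needed.

Vandenbroucke et al. (2016) gave a condition that rules out such losses: aggregating before an inference step must not change the aggregate after it. They proposed it as a guide to when answer subsumption can be used safely. They left open how to refine their semantics so that the condition becomes necessary, and how to check it automatically.

The following program satisfies their condition. It grows a buffer by doubling, with a special case for the empty buffer.

```prolog
:- table size(index,max).
size(a,0).
size(a,1) :- size(a,V), V = 0.
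size(X,W) :- size(X,V), W is min(2*V,1024).
```

The query `?- size(a,V).` correctly returns `V = 1024`. Now pose `?- size(X,V).` It is not a variant of the first query, so it gets its own table. The first clause puts 0 there. The second clause consults the old table, where 0 has been overwritten, and fails. The third clause consults the new table and doubles 0. The answer is `X = a, V = 0`.

No schedule avoids this. Under local scheduling, the default in XSB, the second query goes wrong even on its own, because `size(a,V)` is completed before it returns an answer. The condition guarantees that *some* clause makes up for an overwritten answer, but that clause may read a different table.

This paper determines how far the condition can be repaired, under the assumptions of Section 2.

- We find the weakest sound condition that, like the original, ignores how the ground rules are written as clauses (Theorem 3.1). It excludes every program in which an entry must be improved by way of its own earlier value.
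- For programs over one linear order with finitely many entries, we find the weakest such condition that also accepts facts and is preserved by unions (Theorem 3.3). This is a converse to Knuth's generalisation of Dijkstra's algorithm.
- No algorithm recognises the function-free programs that satisfy the original condition and stay sound for all added facts (Theorem 4.1).
- A syntactic transformation makes the original condition sufficient whenever evaluation terminates (Theorem 5.1).

The proofs are in Appendix A.

## 2 Background: Tabling with Answer Subsumption

As in Section 4 of Vandenbroucke et al., a program is definite, is treated as one stratum, and has all its predicates tabled.

### 2.1 Post-Processing Semantics

We write a ground atom as $(k,v)$. The *key* $k$ consists of the predicate and its index arguments, and the *value* $v$ is the last argument. Each predicate has a complete lattice whose bottom $\bot$ means "no answer" and whose other elements are its values. Larger values are better, so `min` reverses the usual order. An ordinary predicate has a single value, which we omit.

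A *rule* $(k,v)\leftarrow B$ of $P$ is a ground clause instance whose built-ins hold, with the built-ins deleted. The set $T_P(X)$ consists of the heads of the rules with $B\subseteq X$. The set $\widehat T_P(X)$ is its closure under joining two atoms with the same key.

A *table* maps keys to lattice elements, and tables are ordered pointwise. Define

$$[\eta](X)(k)=\bigvee\{v\mid (k,v)\in X\},\qquad \rho(t)=\{(k,t(k))\mid t(k)\neq\bot\}.$$

The *derivable* atoms are those in $A_P=\bigcup_j\widehat T_P^{\,j}(\emptyset)$, the least set closed under rules and joins. The intended table is $M_P=[\eta](A_P)$, and the atoms of $\rho(M_P)$ are *optimal*.

We assume the following throughout.

- **(A1)** The lattices have no infinite ascending chains. Every join is then a finite join, so optimal atoms are derivable. This covers finite lattices and `min` on the natural numbers.
- **(A2)** The built-ins are unification, `is`, and tests on ground terms. Clauses are range-restricted from left to right: given ground answers to the body atoms, tests and expressions are ground when reached, and the clause ends up ground with a value in its head.
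- **(A3)** There are finitely many optimal atoms.

### 2.2 The Fusion Condition

Let $G_P=[\eta]\circ T_P\circ\rho$ be the greedy step on a single table. Vandenbroucke et al. prove that $\mathsf{lfp}(G_P)=M_P$ whenever

$$[\eta]\circ T_P=G_P\circ[\eta].\tag{C}$$

We call (C) the *fusion condition*, and use it in the following form.

**Lemma 2.1.** *If (C) holds, then $v\le G_P(t)(k)$ for every rule $(k,v)\leftarrow B$ and every table $t\ge[\eta](B)$. If all lattices are chains, the converse holds too.*

**Example 1.** The `size` program satisfies (C) over the values $0<\dots<1024$. The third clause is monotone in `V`. If the premise of the second clause is replaced by a larger value, the third clause yields at least 2.

### 2.3 One Table per Call

We model SLG resolution with call variance (Chen and Warren 1996; Swift and Warren 2012). A *call* is a predicate with possibly non-ground index arguments, taken up to variable renaming. It *covers* the keys that are its instances. The value argument is not part of the call; it is unified when an answer is read.

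A state is a finite set of calls. Each call $c$ has a table $t_c$ and a set of *continuations*, which are clauses partly executed from left to right, up to renaming. A new call gets an empty table, and one continuation for each clause whose head unifies with it. There are four kinds of step.

1. *Call.* If the next goal of a continuation is an atom whose call is absent, create that call.
2. *Read.* If that call $d$ is present, add a successor continuation by unifying the goal with an atom currently in $\rho(t_d)$.
3. *Built-in.* If the next goal is a built-in that succeeds, add the successor.
4. *Answer.* If a continuation of $c$ has no goals left and has head $(k,v)$, replace $t_c(k)$ by $t_c(k)\vee v$.

Continuations are never removed. A state is *complete* if no step changes it. A *session* starts from the empty state and poses finitely many calls in turn, keeping all tables. After each one it takes state-changing steps until the state is complete. The order of these steps is the *schedule*.

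A complete state is *correct* if $t_c(k)=M_P(k)$ whenever $c$ covers $k$. A program is *sound* if every complete state of every session is correct. Soundness does not include termination.

**Lemma 2.2.** *(a) Every atom ever held in a table is derivable, so $t_c\le M_P$.*

*(b) In a complete state, let $c$ cover $k$ and let $(k,v)\leftarrow B$ be a rule. If each atom of $B$ is held by every call that covers its key, then $v\le t_c(k)$.*

*(c) A session that creates finitely many calls terminates.*

## 3 Structure-Independent Criteria

Vandenbroucke et al. want aggregation to be insensitive to program structure, and (C) is so by design. We now ask what any condition with this property can achieve.

Two programs are *isomorphic* if some bijection between the keys occurring in their rules preserves lattices and maps the rules of one onto the rules of the other. A *criterion* is a class of programs closed under isomorphism. It is *sound* if every program it accepts is sound.

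Any condition on $T_P$, $[\eta]$ and $\rho$ that does not inspect the names of keys defines a criterion. In particular (C) does, but that criterion is not sound.

### 3.1 Founded Programs

Define

$$F_0=\emptyset,\qquad F_{j+1}=\rho(M_P)\cap\rho\big([\eta](T_P(F_j))\big).$$

Thus $F_{j+1}$ contains the optimal atoms obtainable in one step from $F_j$. Since $[\eta](T_P(F_j))\le M_P$, the sequence increases. It reaches its limit $F$ within $|\rho(M_P)|$ steps.

We call $P$ *founded* if $F=\rho(M_P)$. Over chains, this says that every optimal atom has a derivation consisting only of optimal atoms.

**Theorem 3.1.** *A program is founded if and only if every program isomorphic to it is sound. Hence the founded programs form the largest sound criterion.*

*Moreover, if $P$ is not founded, then some isomorphic program has a session, with two calls per predicate, that ends in an incorrect state under every schedule.*

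The proof rewrites the clauses so that the optimal atoms outside $F$ must be rederived in fresh tables, after the answers that originally led to them have been overwritten.

**Corollary 3.2.** *If a sound criterion accepts $P$, and $P$ has $K$ optimal atoms, then $G_P^K(\bot)=M_P$.*

The bound is independent of the height of the lattices. A sound criterion therefore never accepts a program that needs a long climb to its fixed point.

**Example 2.** The shortest-path program of Vandenbroucke et al. is founded, because a shortest path with several edges splits into two shorter shortest paths. It is therefore sound however its rules are written as clauses.

**Example 3.** The following counter, over the values $0<\dots<10$, has the shape of a loop in an interval analysis.

```prolog
:- table c(max).
c(0).
c(W) :- c(V), W is min(V+1,10).
```

It satisfies (C), and it is sound as written, by Theorem 5.1(a) below. But $F$ is empty, so no sound criterion accepts it.

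### 3.2 Modular Criteria

Foundedness is a property of a whole program, including its data. By contrast, (C) can be established piece by piece: facts satisfy it, and so does the union of two programs that satisfy it.

In this subsection we fix one lattice $L$. We consider only programs in which every predicate uses $L$ and whose rules mention finitely many keys. A criterion is *modular* if it accepts every finite set of facts and is closed under union.

Suppose $L$ is a chain. A rule $(k,v)\leftarrow B$ *improves* a table $t$ if $v>t(k)$. Borrowing a term from Knuth (1977), we call it *superior* if every value in $B$ is at least $v$.

A program is *best-first* if its optimal atoms can be listed in non-increasing order of value so that each is the head of a rule whose body atoms come earlier. This is the order in which Dijkstra's algorithm settles its answers. Best-first programs are founded, since the $j$-th atom of the list lies in $F_j$.

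**Theorem 3.3.** *Let $L$ be a chain, and let $P$ be a program over $L$ with finitely many keys. The following are equivalent.*

1. *Some sound modular criterion accepts $P$.*
2. *$P\cup X$ is best-first for every finite set $X$ of facts.*
3. *For every table $t$ with finitely many entries, if some rule of $P$ with $[\eta](B)\le t$ improves $t$, then so does some superior rule of $P$ with body contained in $\rho(t)$.*

*The programs with these properties themselves form a sound modular criterion, which is therefore the largest one.*

By Lemma 2.1, statement 3 holds whenever (C) holds and all rules are superior. This includes shortest paths with non-negative weights. In the other direction, the theorem excludes even the single clause

```prolog
p(a,W) :- p(b,V), W is min(V+1,10).
```

under `max`, as the fact `p(b,0)` shows. So a sound modular criterion cannot accept one step of a longest-path computation.

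Over other lattices, it cannot even accept copying.

**Proposition 3.4.** *If $L$ is not a chain, no sound modular criterion accepts the program* `p(a,V) :- p(b,V).`

## 4 Automated Analysis

An analyser need not be modular or structure-independent. It could inspect the clauses and try to decide whether they are sound for all data. This is impossible, even when (C) is already known to hold.

**Theorem 4.1.** *From a context-free grammar $\Gamma$ in Chomsky normal form over $\{a,b\}$, one can compute a function-free program $P_\Gamma$ with the following properties. It satisfies (C), and its only aggregated predicate has the values $0<1$.*

*(a) If $\Gamma$ generates every non-empty word, then $P_\Gamma\cup X$ is founded for every finite set $X$ of facts, on any predicates.*

*(b) Otherwise, there is a finite set $X$ of facts for which the atom `q` is derivable, but the query `q` fails under every schedule.*

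Whether such a grammar generates every non-empty word is undecidable (Hopcroft and Ullman 1979, Chapter 8). A missing word can be found by search, so the grammars that miss none are not recursively enumerable.

Consequently, any correct analyser or effective proof system for "sound for all added facts" misses some function-free program that satisfies (C) and is founded for all added facts.

## 5 Restoring Soundness

The condition (C) does suffice if the value of each key is always read from the same table. This can be arranged in the source text.

Let $P^\dagger$ be obtained from $P$ by replacing each body atom $q(\vec r,w)$ with the two goals $q(\vec r,\_),\ q(\vec r,w)$. The first goal only grounds the key. The second reads the value from that key's own table.

**Theorem 5.1.** *Let $P$ satisfy (C).*

*(a) Every complete state in which no key is covered by two calls is correct.*

*(b) $T_{P^\dagger}=T_P$, and $P^\dagger$ is sound.*

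Part (a) shows that the two calls per predicate in Theorem 3.1 cannot be reduced to one. Part (b), applied to the `size` program, gives two programs with the same operator $T_P$ of which only one is sound.

## 6 Related Work

**Fusion and pre-mappability.** The semantics and the condition (C) are due to Vandenbroucke et al. (2016). For `min` and `max`, (C) is the pre-mappability property of Zaniolo et al. (2017). Wang et al. (2022) use a more general fusion rule for query optimisation. These correctness proofs concern bottom-up evaluation, and we do not dispute them. Skvortsov et al. (2026) study the scheduling of recursive aggregation, also with a single shared state.

Zaniolo et al. add that magic sets can be applied to pre-mappable programs. This needs a qualification. A rewriting that aggregates each adorned predicate separately, and starts it only on demand, reproduces our failure on the query `size(a,V), V = 1024, size(X,W)`.

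**Top-down correctness.** Arias and Carro (2020) prove tabled constraint logic programming complete when the discarded answers are logically covered by retained ones. That is not the case for `size(a,0)` and `size(a,1024)`. Riguzzi and Swift (2013) prove tabling with answer subsumption correct for a particular translation of probabilistic programs.

**Dynamic programming.** Foundedness is a form of Bellman's (1957) principle of optimality, and is related to the well-founded semantics of aggregation (Van Gelder 1992). That monotone superior rules can be evaluated best-first is due to Knuth (1977). Ganguly et al. (1995) give a counterpart for deductive databases. The sufficiency halves of Theorems 3.1 and 3.3 follow this tradition. We know of no earlier version of the necessity halves.

**Undecidability.** The encoding of grammars in Theorem 4.1 is the one Shmueli (1993) used for Datalog equivalence. What we add is the cycle through a subsumed answer, which makes the reduction withstand facts on derived predicates.

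## 7 Conclusion and Future Work

The fusion condition makes answer subsumption sound for one table, but not for one table per call. Under (A1)–(A3), a replacement that ignores program structure can accept at most the founded programs. If it is also modular, then over one chain and finitely many keys it can accept only best-first programs. To go further, one must look at how calls are made, or control them as in Theorem 5.1.

All results concern the engine of Section 2.3; we have not run the examples on a Prolog system. We have not treated non-ground answers, negation or infinite ascending chains. The cost of the extra calls in $P^\dagger$ also remains to be studied.

## Appendix A Proofs

### A.1 Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1.* Put $X=B\cup\rho(t)$. Then $[\eta](X)=t$, so (C) gives $v\le[\eta](T_P(X))(k)=G_P(t)(k)$.

For the converse, take any $X$ and put $t=[\eta](X)$. Every rule with $B\subseteq X$ has $[\eta](B)\le t$, so $[\eta](T_P(X))\le G_P(t)$. Over chains, (A1) gives $\rho(t)\subseteq X$, which yields the reverse inequality. ∎

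*Lemma 2.2.* (a) Use induction on the steps. A finished continuation is a rule whose body atoms were read from tables, and derivable atoms are closed under rules and joins.

(b) Fix the ground clause instance that gives the rule. We claim that at each position of the clause, $c$ has a continuation that generalises this instance. This holds initially, because $c$ covers $k$. A built-in that is true in the instance succeeds and preserves the claim, by (A2). At an atom, the call is present because the state is complete. It covers the key of the corresponding atom of $B$, so it holds that atom, and the read has been performed. At the end of the clause, the answer step gives $v\le t_c(k)$.

(c) By (a), (A1) and (A3), each table changes finitely often, so finitely many atoms are ever read. Each continuation therefore has finitely many successors, each with fewer goals left. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.2

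**Sufficiency.** Foundedness is invariant under isomorphism, so it is enough to show that a founded program is sound.

Fix a complete state. We show by induction on $j$ that each atom of $F_j$ is held by every call covering its key. Let $(k,M_P(k))\in F_{j+1}$, and let $c$ cover $k$. By Lemma 2.2(b),

$$t_c(k)\ge[\eta](T_P(F_j))(k)=M_P(k).$$

Lemma 2.2(a) gives equality. It also handles the keys with $M_P(k)=\bot$.

**Necessity.** Suppose that the finite set $U=\rho(M_P)\setminus F$ is non-empty. We construct a program $P^*$ in which every predicate has an additional first index argument. Fix a constant $g$.

A clause $p(\vec s,u)\leftarrow B_1,\dots,B_m$ becomes

$$p(Z,\vec s,u)\leftarrow B_1^*,\dots,B_m^*,\ Z=g,$$

where $Z$ is fresh. Built-ins are unchanged. An atom $q(\vec r,w)$ is replaced by one of the following, with fresh variables $\vec Y,V$:

- type I: $\ q(Z,\vec Y,V),\ \ q(\vec Y,V)\in U,\ \ (\vec Y,V)=(\vec r,w)$;
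- type II: $\ q(g,\vec Y,V),\ \ q(\vec Y,V)\notin U,\ \ (\vec Y,V)=(\vec r,w)$.

The middle goals are ground tests against a fixed finite list. The program $P^*$ has one clause for each combination of types. Every ground clause instance of $P$ passes the tests of exactly one combination. So the rules of $P^*$ are those of $P$ with $g$ inserted, and the programs are isomorphic. We identify corresponding atoms.

The clauses of $P^*$ make only the *bound* calls $q(g,\vec Y)$ and the *free* calls $q(Z,\vec Y)$. Consider the session that poses first all bound calls and then all free calls. It terminates by Lemma 2.2(c). The continuations of a bound call have $Z=g$, so they read only bound tables. Hence the bound tables do not change after the first phase.

Suppose that the final state is correct. Then the bound tables hold only optimal atoms throughout the second phase. Also, there is a first moment at which a free table holds an atom $(k,M_P(k))\in U$.

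Consider any continuation that has contributed to this entry up to that moment. Suppose its clause had a goal of type I. At the first such goal $Z$ was still unbound, so an atom of $U$ was read from a free table at an earlier moment. This is impossible.

Thus all its reads were of type II. They returned optimal atoms outside $U$, that is, atoms of $F$. The entry is the join of these contributions, so $M_P(k)\le[\eta](T_P(F))(k)$. Then $(k,M_P(k))\in F$, a contradiction. ∎

**Corollary 3.2.** By Theorem 3.1, $P$ is founded. We show that $F_j\subseteq\rho(G_P^j(\bot))\subseteq A_P$ for all $j$. If this holds for $j$, then

$$[\eta](T_P(F_j))\le G_P^{j+1}(\bot)\le M_P,$$

which gives the first inclusion for $j+1$. The second follows from (A1). Finally, $F_K=\rho(M_P)$. ∎

### A.3 Proofs of Theorem 3.3 and Proposition 3.4

If the rules of a program mention finitely many keys, we can instantiate its index arguments to obtain finitely many clauses with ground keys and the same rules. So every permutation of its keys again yields a program.

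**Lemma A.1.** *Let $L$ be a chain, let $Q$ not be best-first, and write $M=M_Q$. There are a set $S$ of keys, a key $k_0\notin S$ and a value $v=M(k_0)\ne\bot$ with the following properties, where $D=\{(k,M(k))\mid k\in S\}$.*

*(i) $M(k)\ge v$ for all $k\in S$.*

*(ii) If $(k,u)\leftarrow B$ is a rule of $Q$ with $B\subseteq D$, then $u\le M(k)$ if $k\in S$, and $u<v$ otherwise.*

*Proof.* Build a list of optimal atoms as follows. While possible, append an unlisted optimal atom that has the largest value among the unlisted ones and is the head of a rule whose body is listed. Since $Q$ is not best-first, some optimal atoms stay unlisted.

Let $D$ be the set of listed atoms, $S$ their keys, and $(k_0,v)$ an unlisted optimal atom of largest value. Then (i) holds. In (ii) the head is derivable, so $u\le M(k)$. If $k\notin S$, then $M(k)\le v$, and $u=v$ would allow the list to be extended. ∎

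**(1 ⇒ 2).** Let a sound modular criterion accept $P$. It also accepts $Q=P\cup X$. Suppose that $Q$ is not best-first, and apply Lemma A.1.

Let $R$ be the union of the images of $Q$ under all permutations of its keys that fix $S$ pointwise. The criterion accepts $R$, so $R$ is founded by Theorem 3.1. We have $M_R\ge M$. We also have $M_R(k)\ge v$ for every key $k$ of $Q$ outside $S$, because some permutation sends $k_0$ to $k$.

We show by induction that the sets $F_j$ of $R$ are contained in $D$. Since $L$ is a chain, an atom $(k,u)\in F_{j+1}$ is the head of a single rule of $R$ with body in $F_j\subseteq D$. This rule is the image of a rule of $Q$ with the same body, and the permutation preserves membership in $S$. Property (ii) leaves two cases.

- If $k\notin S$, then $u<v\le M_R(k)$, which contradicts optimality.
- If $k\in S$, then $u\le M(k)\le M_R(k)=u$, so $(k,u)\in D$.

The optimal atom of $R$ with key $k_0$ therefore lies in no $F_j$. This contradicts foundedness.

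**(2 ⇒ 3).** Let a rule with $[\eta](B)\le t$ improve $t$, and put $X=\rho(t)\cup B$. Then $M_{P\cup X}\ge t$ and $M_{P\cup X}\ne t$.

In a best-first list for $P\cup X$, take the first atom outside $\rho(t)$. Its value exceeds the corresponding entry of $t$, so it is not in $X$. It is therefore the head of a rule of $P$ whose body comes earlier in the list. This rule improves $t$, is superior, and has its body in $\rho(t)$.

**(3 ⇒ 1, and the final claim).** Statement 3 is invariant under isomorphism, holds for sets of facts, and is preserved by unions. So it defines a modular criterion. By Theorem 3.1, it remains to show that every program $Q$ satisfying it is best-first.

Suppose not, and apply Lemma A.1. Let $v^-$ be the largest element of $L$ strictly below $v$. It exists by (A1) and may be $\bot$. Let $t$ agree with $M$ on $S$, equal $v^-$ on the other keys of $Q$, and equal $\bot$ elsewhere.

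The atoms $(k,u)$ with $u\le t(k)$ are closed under joins and do not include the derivable atom $(k_0,v)$. So they are not closed under rules, which means that some rule with $[\eta](B)\le t$ improves $t$.

By statement 3, some superior rule $(k,u)\leftarrow B'$ with $B'\subseteq\rho(t)$ improves $t$. Then $u>t(k)\ge v^-$, so $u\ge v$. By superiority all values in $B'$ are at least $v$, so $B'\subseteq D$. Property (ii) now gives $u\le t(k)$, a contradiction. ∎

**Proposition 3.4.** Let $x,y\in L$ be incomparable. A modular criterion that accepts the given clause also accepts

```prolog
p(a,V) :- p(b,V).     p(a,x).
p(b,V) :- p(a,V).     p(b,y).
```

Both keys have the optimal value $x\vee y$, which differs from $x$ and from $y$. So $F_1=\emptyset$, the program is not founded, and the criterion is not sound. ∎

### A.4 Proof of Theorem 4.1

The program has a binary predicate `e_c` for each letter $c$, and a binary predicate `n_A` for each nonterminal $A$. The productions $A\to BC$ and $A\to c$ give the clauses

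```prolog
n_A(X,Y) :- n_B(X,W), n_C(W,Y).
n_A(X,Y) :- e_c(X,Y).
```

Let $S$ be the start symbol, and let `p` use `max` over $0<1$. Recall that a body atom `p(g,0)` is executed as `p(g,V), V = 0`. The remaining clauses are:

```prolog
r(g,src) :- p(g,0).              % 1
r(Z,src) :- p(Z,1).              % 2
r(Z,Y)   :- r(Z,X), e_c(X,Y).    % 3, for each letter c
p(Z,1)   :- r(Z,dst).            % 4
p(g,1)   :- n_S(src,dst).        % 5
q        :- p(g,1), p(Z,1).      % 6
```

**The fusion condition.** Only clause 1 has a body atom that can be subsumed. If it is subsumed, clause 2 gives the same head. So (C) holds by Lemma 2.1.

**(a)** The only body atom that can be derivable without being optimal is `p(g,0)`. If `p(g,1)` is not derivable, every derivation of an optimal atom consists of optimal atoms, and we are done.

Otherwise, take a smallest derivation of `p(g,1)`, and suppose that it uses clause 1. Derivations of `n_S` atoms do not use clause 1, so it ends with clause 4. That step is preceded by a sequence of applications of clause 3 with `Z = g`. By minimality, this sequence does not start from clause 2, so it starts from clause 1.

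The edge facts of $X$ therefore contain a path from `src` to `dst`. Its label is non-empty, so $\Gamma$ generates it. Hence `n_S(src,dst)` is derivable, and clause 5 applies.

In either case `p(g,1)` has a derivation without clause 1. Every use of clause 1 can then be replaced by clause 2 applied to that derivation. So every optimal atom has a derivation consisting of optimal atoms.

**(b)** Let $w$ be a non-empty word that $\Gamma$ does not generate. Let $X$ consist of `p(g,0)` and the edges of a simple path from `src` to `dst` labelled $w$. Then `n_S(src,dst)` is not derivable, while `q` is derivable by clauses 1, 3, 4 and 6.

Pose the query `q`. There are finitely many possible calls, so the session terminates. Call a call to `p` or `r` *free* if its first argument is a variable. Calls with first argument `g` create no free calls. So the first free call is created by clause 6, after it has read `p(g,1)` from the table of `p(g)`. From then on, that table never holds `p(g,0)`.

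Hence clause 1 never contributes to a free table. Neither does clause 5. When clauses 2, 3 and 4 run for a free call, they begin by reading from a free table either an `r` atom or a `p` atom with value 1. By induction on time, no free table ever holds such an atom. So the second goal of clause 6 never succeeds, and `q` fails. ∎

### A.5 Proof of Theorem 5.1

Every rule of $P^\dagger$ is a rule of $P$ with a possibly enlarged body. Conversely, every rule of $P$ is a rule of $P^\dagger$: give both copies of each goal the same value. So $T_{P^\dagger}=T_P$.

Fix a complete state, of $P$ as in part (a) or of $P^\dagger$ for part (b). The *home* of a key is, in (a), the unique call that covers it and, in (b), the ground call equal to it. A key may have no home.

By Lemma 2.2(a), it suffices to prove the following by induction on $j$:

$$(k,v)\in\widehat T_P^{\,j}(\emptyset)\ \text{ and }\ c\text{ covers }k\quad\Longrightarrow\quad v\le t_c(k).$$

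The conclusion is preserved by joins. So for the inductive step, consider a rule $(k,v)\leftarrow B$ of $P$ with $B\subseteq\widehat T_P^{\,j}(\emptyset)$.

Define a table $h$ as follows. If $k'$ is a key of $B$ and has a home $d$, let $h(k')=t_d(k')$. Otherwise let $h(k')=[\eta](B)(k')$. The induction hypothesis gives $[\eta](B)\le h$, so Lemma 2.1 gives $v\le G_P(h)(k)$.

It remains to show that $v'\le t_c(k)$ for every rule $(k,v')\leftarrow B'$ of $P$ with $B'\subseteq\rho(h)$. Note that every key of $B'$ is a key of $B$.

In (a), a call that covers a key $k'$ of $B'$ is its home, and so holds $(k',h(k'))$. Lemma 2.2(b) applies.

In (b), follow the ground clause instance through the doubled clause, as in the proof of Lemma 2.2(b). Consider the two goals for an atom $(k',h(k'))\in B'$. The call of the first goal covers $k'$, so by the induction hypothesis it holds some answer for $k'$. Reading that answer instantiates the index arguments to those of $k'$. The second goal then makes the ground call $k'$. This home is present because the state is complete, and it holds $(k',h(k'))$ by the definition of $h$. The continuation therefore reaches the end of the clause, and $v'\le t_c(k)$. ∎
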